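\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}

\title{Learning Solutions of Elliptic PDEs:\\
Fast Rates and Minimax Optimality from One Comparison Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lu, Chen, Lu, Ying and Blanchet gave fast-rate upper bounds and minimax lower
bounds for solving the static Schr\"odinger equation from random samples by the
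Deep Ritz Method (DRM), a modified DRM, and Physics-Informed Neural Networks
(PINNs). We give a short, self-contained proof of their oracle inequalities and
rates. One exponential inequality, proved in half a page by induction on the
samples, replaces symmetrization, contraction and Talagrand's concentration
inequality, and it treats the three methods together. The rates then follow
without chaining, peeling or fixed points. One statement needs a correction: in
dimensions one and two the rate claimed for the modified DRM is false. We prove
the sharp rates $1/n$ and $(\log n)/n$ in its place.
\end{abstract}

\section{Introduction}

Many machine learning solvers for partial differential equations (PDEs) minimize
a Monte Carlo estimate of a loss. The Deep Ritz Method \cite{EY} uses the energy
of the equation, and Physics-Informed Neural Networks \cite{RPK} use its squared
residual. Lu, Chen, Lu, Ying and Blanchet \cite{LCLYB} showed how the error of
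these solvers decays with the number $n$ of samples. Their main result consists of
a minimax lower bound, a ``meta-theorem'' for general hypothesis classes, and the
resulting rates for sparse networks and Fourier series (Table~\ref{tab}). The
proof draws on much of empirical process theory, which suggests a question.

\begin{quotation}
\emph{How much probability theory is needed to obtain the fast rates and the
minimax optimality of these solvers?}
\end{quotation}

We show that Jensen's inequality, Markov's inequality and the bound
$e^x\le1+x+x^2$ for $|x|\le1$ suffice for the upper bounds. The idea is to compare
the \emph{exponential moment} of an empirical supremum directly with the
\emph{mean} of a Rademacher supremum. When an arbitrary offset is allowed inside
both suprema, the comparison reduces to the case of one sample.

\subsection{Related Works}

\paragraph{Guarantees for Learned PDE Solvers.}
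Global complexity bounds give slow rates \cite{Duan}. The fast rates of
\cite{LCLYB} come from local Rademacher complexities \cite{BBM}, and hence from
Talagrand's inequality \cite{Tal}. The later analyses that we know of use similar
tools. Xu, Li and Huang \cite{XLH} treat other boundary conditions by local
Rademacher complexities, with a Talagrand-type inequality proved by the entropy
method. Zhao and Lu \cite{ZL} use local Rademacher complexities for Bayesian
PINNs. See \cite{JWYZ} for a recent survey. For the network rates alone, a union
bound over a net is a familiar alternative from regression \cite{SH}, and we use a
net for that case too. That argument gives neither the meta-theorem nor the
logarithm-free rates.

\paragraph{Offsets and Tensorization.}
Localization by a negative quadratic term is the offset method of Liang, Rakhlin
and Sridharan \cite{LRS}. The closest result to our Lemma~\ref{lem:key} is an
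exponential moment bound for offset multiplier processes, which Kanade, Rebeschini
and Va\v skevi\v cius \cite{KRV} derive from an exponential Efron--Stein
inequality. Our proof combines two older ideas. Induction with an arbitrary offset
is how Meir and Zhang \cite{MZ} and Maurer \cite{Maurer} prove contraction
inequalities. Tensorizing a one-variable exponential inequality is Maurey's method
\cite{Maurey}, which Samson \cite{Samson} applied to suprema of sums. We have not
seen the resulting short argument elsewhere.

\paragraph{Approximation.}
Gluing local polynomials with a partition of unity is standard for finite elements
\cite{MB} and for networks \cite{Yar}. Exact multiplication by ReLU$^3$ units is
already used in \cite{LCLYB}. The cubic splines used there cover only smoothness
$s\le4$, as noted in \cite{ZL}. They are also not shown to satisfy the boundary
condition and the uniform bounds required of the hypothesis class. Our
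approximants satisfy both, for every $s$.

\subsection{Contribution}

\begin{itemize}
\item We prove the three meta-theorems of \cite{LCLYB} and the upper bounds of
Table~\ref{tab} from Lemma~\ref{lem:key}. We use no symmetrization lemma,
contraction principle, Talagrand inequality, entropy integral, or comparison of
empirical and population norms. The Fourier rates come from completing a square.
Bounded observation noise is covered by the same proof.
\item The rates in \cite{LCLYB} are stated under ``proper assumptions''. We use
only the boundedness, boundary and smoothness conditions found in that paper
(Section~\ref{sec:setup}). The outside results needed are textbook facts about
Fourier series and Sobolev spaces.
\item The rate $n^{-(2s-2)/(d+2s-4)}$ claimed in \cite{LCLYB} for the modified
DRM is proved here for $d\ge3$. It is false for $d\le2$
(Appendix~\ref{app}). The method is nevertheless minimax optimal in every
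dimension, with rate
\begin{equation}\label{eq:gamma}
\gamma_n=n^{-\frac{2s-2}{d+2s-4}}\quad(d\ge3),\qquad
\gamma_n=\frac{\log n}{n}\quad(d=2),\qquad
\gamma_n=\frac1n\quad(d=1).
\end{equation}
\end{itemize}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|c|c|}
\hline
Objective & Norm & Neural network & Fourier basis & Lower bound\\ \hline
DRM & $H^1$ & $n^{-\frac{2s-2}{d+2s-2}}\log n$ & $n^{-\frac{2s-2}{d+2s-2}}$
 & $\gamma_n$\\ \hline
Modified DRM & $H^1$ & $n^{-\frac{2s-2}{d+2s-2}}\log n$ & $\gamma_n$
 & $\gamma_n$\\ \hline
PINN & $H^2$ & $n^{-\frac{2s-4}{d+2s-4}}\log n$ & $n^{-\frac{2s-4}{d+2s-4}}$
 & $n^{-\frac{2s-4}{d+2s-4}}$\\ \hline
\end{tabular}
\caption{Squared errors for a solution in $H^s$. For $d\ge3$ all entries are those
of \cite{LCLYB}. For $d\le2$ only the entries $\gamma_n$ differ.}
\label{tab}
\end{table}

\section{Set-up}\label{sec:setup}

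Let $\Omega=(0,1)^d$ and $0\le V\le R$, and let $u^*$ solve
\begin{equation}\label{eq:pde}
\cL u:=-\Delta u+Vu=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .
\end{equation}
The boundedness and boundary conditions of \cite{LCLYB} are described by the sets
\[
\cA_1(M)=\{u\in H^1_0:\ |u|,|\nabla u|\le M\},\qquad
\cA_2(M)=\{u\in\cA_1(M)\cap H^2:\ |\Delta u|\le M\}.
\]
We assume $u^*\in\cA_2(R)$. This adds nothing to \cite{LCLYB}, where $u^*$,
$\nabla u^*$, $V$ and $f$ are bounded, because $\Delta u^*=Vu^*-f$. For the rates
we fix an integer $s\ge2$ and assume that $u^*$ belongs to
\[
\cU_s=\{u\in\cA_2(R):\ \|u\|_{H^s}\le R\}.
\]
(By \eqref{eq:sine} below, $f\in L^2$ already forces $u^*\in H^2$.) Throughout,
$n\ge2$. Constants in $\lesssim$, $\simeq$ and $O(\cdot)$ depend only on $d,s,R,M$
and on the constants in the hypotheses.

\subsection{Loss Functions and Evaluation Metric}

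The population losses are
\[
\cE(u)=\int_\Omega\tfrac12|\nabla u|^2+\tfrac12Vu^2-fu\quad(\text{DRM},\ k=1),
\qquad
\cE(u)=\int_\Omega(\cL u-f)^2\quad(\text{PINN},\ k=2).
\]
The index $k$ records the method, and $\|\cdot\|$ denotes the $H^k(\Omega)$ norm.

\begin{proposition}\label{prop:convex}
For $u\in H^k\cap H^1_0$ we have $\cE(u)-\cE(u^*)\simeq\|u-u^*\|^2$.
\end{proposition}

\begin{proof}
The Dirichlet eigenfunctions $\prod_j\sin(\pi z_jx_j)$, $z\in\{1,2,\dots\}^d$,
have eigenvalues $\pi^2|z|^2$. In each $H^l$ they are orthogonal, with norms
$\simeq|z|^l$. Expanding $w\in H^1_0$ in them gives
\begin{equation}\label{eq:sine}
\|w\|_{L^2}\le\|\nabla w\|_{L^2},\qquad
\|w\|_{H^2}\simeq\|\Delta w\|_{L^2}\ \text{ if }\Delta w\in L^2 .
\end{equation}
Put $w=u-u^*$. For DRM the excess loss is $\frac12\int|\nabla w|^2+Vw^2$, and the
claim follows. For PINN it is $\|\cL w\|_{L^2}^2\lesssim\|w\|_{H^2}^2$.
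Conversely, $\|w\|_{L^2}^2\le\|\nabla w\|_{L^2}^2\le\int w\,\cL w$ gives
$\|w\|_{L^2}\le\|\cL w\|_{L^2}$, so $\|\Delta w\|_{L^2}\le(1+R)\|\cL w\|_{L^2}$.
\end{proof}

\subsection{Estimator Setting}

\paragraph{Empirical Losses.}
We observe $X_i$ and $f_i=f(X_i)+\varepsilon_i$ for $i\le n$. The $X_i$ are
independent and uniform on $\Omega$. The $\varepsilon_i$ are i.i.d., centered and
independent of the $X_i$. In the upper bounds we assume $|\varepsilon_i|\le R$,
which includes clean data. The modified DRM (MDRM, with $k=1$) also draws $N\ge n$
further independent uniform points $X_i'$. The empirical losses are
\begin{align*}
\text{DRM:}\quad \cE_n(u)&=\frac1n\sum_{i\le n}
 \big[\tfrac12|\nabla u|^2+\tfrac12Vu^2-f_iu\big](X_i),\\
\text{PINN:}\quad \cE_n(u)&=\frac1n\sum_{i\le n}\big(\cL u(X_i)-f_i\big)^2,\\
\text{MDRM:}\quad \cE_n(u)&=\frac1N\sum_{i\le N}\tfrac12|\nabla u(X_i')|^2
 +\frac1n\sum_{i\le n}\big[\tfrac12Vu^2-f_iu\big](X_i).
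\end{align*}
Each has mean $\cE(u)$, up to an additive constant, and has the form
\[
\cE_n(u)=\sum_i\mu_i\ell_i(u),\qquad 0<\mu_i\le\frac1n,\qquad\sum_i\mu_i\le2,
\]
with independent terms $\ell_i$. The term $\ell_i$ depends on $u$ through a vector
$J_iu$ that is linear in $u$. This vector is $(u,\nabla u)(X_i)$ for DRM,
$(u,\Delta u)(X_i)$ for PINN, and either $\nabla u(X_i')$ or $u(X_i)$ for MDRM.
For a constant $C_0$, all $u,v\in\cA_k(M)$ and all $w\in H^k$,
\begin{equation}\label{eq:lip}
|\ell_i(u)-\ell_i(v)|\le C_0|J_i(u-v)|_\infty\lesssim1,\qquad
\E|J_iw|^2\lesssim\|w\|^2 .
\end{equation}
The estimator $\hat u$ is a measurable minimizer of $\cE_n$ over a class
$\cF\subset\cA_k(M)$. We make the usual measurability convention that suprema can
be computed on countable subclasses. It holds for all subsets of
$C^2(\bar\Omega)$, including the classes below.

\paragraph{Sparse Neural Networks.}
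Let $\eta(t)=\max\{t,0\}^3$. The class $\Phi(L,W,S,B)$ consists of the maps
$\R^d\to\R$ obtained by composing $L$ affine maps, with $\eta$ applied
coordinatewise between them. Hidden layers have width $W$, at most $S$ weights and
biases are nonzero, and all lie in $[-B,B]$.

\paragraph{Truncated Fourier Series.}
Let $\cT_m$ be the space of real functions in the span of $e^{2\pi iz\cdot x}$,
$z\in\mathbb Z^d$, $|z|_\infty\le m$. We call $u^*$ \emph{periodic} if its
$1$-periodic extension is locally in $H^s$. The Fourier results assume this, as
\cite[Appendix A.1]{LCLYB} does by expressing the Sobolev norm through Fourier
coefficients.

Neither $\Phi(L,W,S,B)$ nor $\cT_m$ satisfies the standing conditions of
\cite{LCLYB} by itself, so we intersect each with $\cA_k(M)$.

\section{Lower Bound}

We use bump functions as in \cite{LCLYB}, with Assouad's argument
\cite[Chapter 2]{Tsy} in place of Fano's inequality and a packing lemma.

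\begin{theorem}[Lower bound]\label{thm:lower}
Suppose the noise has a density $\nu$ with $\sqrt\nu\in H^1(\R)$. Then for
$k=1,2$, with constants depending also on $\nu$,
\[
\inf_{\tilde u}\sup_{u^*\in\cU_s}\E\|\tilde u-u^*\|_{H^k}^2
\gtrsim n^{-\frac{2s-2k}{d+2s-4}},
\]
where $\tilde u$ ranges over all estimators. For $k=1$ the left side is also
$\gtrsim\gamma_n$. Both bounds remain true for periodic $u^*$.
\end{theorem}

The hypothesis covers Gaussian noise. It also covers bounded noise such as
$\nu(y)=\cos^2(\pi y/2)$ on $[-1,1]$ and its rescalings.

\begin{proof}
Put $I=\|(\sqrt\nu)'\|_{L^2}^2$. Suppose that $b_1,\dots,b_p$ are nonzero and
orthogonal in $H^k$, that $\|\cL b_j\|_{L^2}^2\le1/(8In)$, and that
$u_\tau=\sum_j\tau_jb_j\in\cU_s$ for all $\tau\in\{\pm1\}^p$. We claim that the
minimax risk is at least $\frac14\sum_j\|b_j\|^2$.

With $\tilde\tau_j=\langle\tilde u,b_j\rangle/\|b_j\|^2$, Bessel's inequality
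gives $\|\tilde u-u_\tau\|^2\ge\sum_j(\tilde\tau_j-\tau_j)^2\|b_j\|^2$. Let
$\tau,\tau'$ differ only at $j$, and let $P,P'$ be the corresponding densities of
the data. A shift by $a$ moves $\sqrt\nu$ by at most $|a|\sqrt I$ in $L^2$, so
\[
\int\sqrt{PP'}\ge\big(1-2I\|\cL b_j\|_{L^2}^2\big)^n\ge\big(1-\tfrac1{4n}\big)^n .
\]
By $(x-1)^2+(x+1)^2\ge2$ and Cauchy--Schwarz,
\[
\E_\tau(\tilde\tau_j-\tau_j)^2+\E_{\tau'}(\tilde\tau_j-\tau_j')^2
\ge2\int\min(P,P')\ge\Big(\int\sqrt{PP'}\Big)^2\ge\tfrac12 .
\]
Averaging over $\tau$ proves the claim.

Fix a nonzero $g\in C_c^\infty(\Omega)$. Take $m=\lceil n^{1/(d+2s-4)}\rceil$ and
$b_j(x)=c\,m^{-s}g(mx-j)$ for $j\in\{0,\dots,m-1\}^d$. The supports are disjoint,
$\|u_\tau\|_{W^{s,\infty}}\lesssim c$, and
$\|\cL b_j\|_{L^2}^2\lesssim c^2m^{4-2s-d}\le c^2/n$. The claim applies for a
small constant $c$, and $\sum_j\|b_j\|^2\gtrsim m^{2k-2s}$ gives the first bound.

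The second bound is new only when $d\le2$. In that case take
$m=\lceil n^{1/(2s)}\rceil$ and
\begin{equation}\label{eq:phi}
b_z=c\,n^{-1/2}|z|^{-2}\varphi_z,\qquad
\varphi_z(x)=\prod_j\sin(2\pi z_jx_j),\qquad z\in\{1,\dots,m\}^d .
\end{equation}
Then $\|\cL b_z\|_{L^2}^2\lesssim c^2/n$,
$\|u_\tau\|_{W^{2,\infty}}\lesssim c\,m^d/\sqrt n\lesssim c$, and
$\|u_\tau\|_{H^s}^2\lesssim c^2m^{d+2s-4}/n\lesssim c^2$. The claim applies again,
and $\sum_z\|b_z\|_{H^1}^2\simeq n^{-1}\sum_z|z|^{-2}\simeq\gamma_n$. Both
families are periodic.
\end{proof}

\section{Upper Bound}

\subsection{Proof Sketch}

Fix $v\in\cF$. Proposition~\ref{prop:oracle} bounds the squared error by a
multiple of
\[
\|v-u^*\|^2+\E\sup_{u\in\cF}\big\{\Lambda(u-v)-\kappa\|u-v\|^2\big\}+\frac tn ,
\]
where $\Lambda$ is a random \emph{linear} functional and $\kappa>0$ is a constant.
With $O(m^d)$ parameters, the first term is $O(m^{2k-2s})$
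(Section~\ref{sec:approx}). The second is $O(m^d/n)$ for a linear space and
$O(m^d\log n/n)$ for networks (Section~\ref{sec:gen}). Balancing the two gives the
rates.

\subsection{Bounding the Approximation Error}\label{sec:approx}

Constants in this subsection depend only on $d,s,R$. To keep the approximants
bounded we use a standard dyadic estimate. Fix a Schwartz function $K$ whose
Fourier transform $\hat K(\omega)=\int K(x)e^{-2\pi i\omega\cdot x}dx$ is real,
even in each variable, supported in $[-1,1]^d$, and equal to $1$ near $0$. Write
$K_h=h^{-d}K(\cdot/h)$.

\begin{lemma}\label{lem:smooth}
Let $u,\nabla u,\Delta u$ be bounded by $R$ on $\R^d$, and put $u_h=K_h*u$. Then
$u_h,\nabla u_h,\Delta u_h$ are $O(1)$, $\|u-u_h\|_\infty\lesssim h^2$, and
$\|\nabla^3u_h\|_\infty\lesssim1/h$.
\end{lemma}

\begin{proof}
The first claim holds because $K\in L^1$. The transform of $K-K_2$ vanishes near
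$0$, so $K-K_2=\Delta\Psi$ with $\Psi$ Schwartz. Hence
$u_h-u_{2h}=h^2\Psi_h*\Delta u$, and
$\|\nabla^j(u_h-u_{2h})\|_\infty\lesssim h^{2-j}$. Sum this over the scales
$h/2,h/4,\dots$ with $j=0$, and over $h,2h,\dots$ with $j=3$.
\end{proof}

\subsubsection{Truncated Fourier Series}

\begin{lemma}\label{lem:fourier}
For periodic $u^*\in\cU_s$ and $m\ge1$, there is $v\in\cT_m\cap\cA_2(O(1))$ with
$\|v-u^*\|\lesssim m^{k-s}$.
\end{lemma}

\begin{proof}
Let $h=1/m$, and let $u_h\in\cT_m$ be the smoothing of the periodic extension of
$u^*$. By Parseval, $e=u_h-u^*$ satisfies $\|e\|_{H^j}\lesssim h^{s-j}$ for
$j\le2$. It remains to correct the boundary values. On $\cT_m$ define
\[
P_jg=\chi(x_j)\,g|_{x_j=0},\qquad
\chi(t)=\frac1{2m+1}\sum_{|l|\le m}e^{2\pi ilt}.
\]
Here $\|\chi\|_\infty=\chi(0)=1$ and $\|\chi\|_{L^2}^2\le h$. The $P_j$ commute.
They are contractions in $L^\infty$, and also in $L^2$ because they average
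Fourier coefficients. So $v=\prod_j(\mathrm{Id}-P_j)u_h$ vanishes on
$\partial\Omega$, and telescoping gives
$\|v-u_h\|_{L^p}\lesssim\sum_j\|P_ju_h\|_{L^p}$ for $p=2,\infty$.

On the face $x_j=0$ we have $u_h=e$. Lemma~\ref{lem:smooth} therefore gives
$\|P_ju_h\|_\infty\lesssim h^2$. The one-variable inequality
$h\,g(0)^2\le2\int_0^h(g^2+h^2g'^2)$, applied to $e$, gives
$\|P_ju_h\|_{L^2}\lesssim h^s$. Bernstein's inequality for trigonometric
polynomials \cite{Zyg} states that $\|\partial_jg\|_{L^p}\le2\pi m\|g\|_{L^p}$ on
$\cT_m$. It yields $\|v-u_h\|_{W^{2,\infty}}\lesssim1$ and
$\|v-u_h\|\lesssim h^{s-k}$.
\end{proof}

\subsubsection{Neural Networks}

The $C^2$ function $g(t)=\frac16\sum_{j=0}^3(-1)^j\binom3j\eta(3t-j)$ equals $0$
for $t\le0$ and $1$ for $t\ge1$. Put $\psi(t)=g(t+1)-g(t)$ and $h=1/m$. For each
node $z\in\{0,h,\dots,1\}^d$ let
\[
\psi_z(x)=\prod_j\psi\big(m(x_j-z_j)\big),\qquad
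\omega_z=\Omega\cap\big(z+(-h,h)^d\big).
\]
On $\Omega$, the $\psi_z$ sum to $1$, vanish outside $\omega_z$, and satisfy
$|\nabla^j\psi_z|\lesssim h^{-j}$ for $j\le2$. Let $\cP_z$ be the space of
polynomials of degree at most $s$ that vanish on every face of $\Omega$ containing
$z$. Since $\psi_z$ vanishes on the other faces,
\[
\cS_m=\Big\{\sum_z\psi_zp_z:\ p_z\in\cP_z\Big\}
\]
is a subspace of $H^1_0\cap C^2(\bar\Omega)$, of dimension $O(m^d)$.

\begin{lemma}\label{lem:net}
For $u^*\in\cU_s$ and $m\ge1$, there is $v\in\cS_m\cap\cA_2(O(1))$ with
$\|v-u^*\|\lesssim m^{k-s}$. This $v$ lies in $\Phi(L,W,S,B)$ whenever $L$, $B$,
$W/m^d$ and $S/m^d$ exceed a constant.
\end{lemma}

\begin{proof}
Let $\Pi_z$ be the $L^2(\omega_z)$ projection onto $\cP_z$. Take $p_z=\Pi_zu^*$
and $v=\sum_z\psi_zp_z$. In the variable $y=m(x-z)$ there are at most $3^d$ pairs
$(\omega_z,\cP_z)$, so all constants below are uniform in $z$ and $m$.

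\emph{Error.} We use the Bramble--Hilbert argument. On a rescaled box, let
$X\subset H^s$ consist of the functions vanishing on the faces of $\Omega$ through
$z$, and let $X_0$ be the polynomials of degree less than $s$ in $X$. On the
orthogonal complement of $X_0$ in $X$ we have
$\|u\|_{H^s}\lesssim\|\nabla^su\|_{L^2}$. Otherwise the compactness of
$H^s\subset H^{s-1}$ would give a unit vector in that complement with
$\nabla^su=0$, which is impossible. Since $\mathrm{Id}-\Pi_z$ is bounded on $H^s$
and vanishes on $X_0$, scaling back gives
\[
\|\nabla^j(u^*-p_z)\|_{L^2(\omega_z)}\lesssim
h^{s-j}\|\nabla^su^*\|_{L^2(\omega_z)},\qquad j\le2 .
\]
Apply the product rule to $u^*-v=\sum_z\psi_z(u^*-p_z)$. Each point lies in at
most $2^d$ boxes, so $\|u^*-v\|\lesssim h^{s-k}$.

\emph{Boundedness.} Extend $u^*$ to $\R^d$ by its sine series, that is, by odd
reflections, and let $u_h$ be as in Lemma~\ref{lem:smooth}. Then $u_h$ is odd
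across every face, so its quadratic Taylor polynomial $q_z$ at $z$ lies in
$\cP_z$. On $\omega_z$, Lemma~\ref{lem:smooth} gives
$|\nabla^j(u_h-q_z)|\lesssim h^{2-j}$ for $j\le2$, and $|u^*-q_z|\lesssim h^2$. As
$p_z-q_z=\Pi_z(u^*-q_z)$, equivalence of norms on polynomials gives
$|\nabla^j(p_z-q_z)|\lesssim h^{2-j}$ there too. Hence
$v-u_h=\sum_z\psi_z(p_z-u_h)$ is $O(1)$ in $W^{2,\infty}$, and $v\in\cA_2(O(1))$.

\emph{Realization.} We have
\[
t^3=\eta(t)-\eta(-t),\qquad 24\,tt'=\sum_{a,b=\pm1}ab\,(t+at'+b)^3 .
\]
So one layer with $O(1)$ neurons and bounded weights can multiply two numbers or,
with $t'=1$, carry one forward. Form the number $m$ once, as the sum of $m$
neurons $\eta(1)$, and carry it through one layer, along with $x$. This costs
$O(m)$ bounded weights. For each $z$, compute $y=m(x-z)$, then the $\psi(y_j)$,
then $p_z$, and finally the product $\psi_zp_z$. The coefficients of $p_z$ in the
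variable $y$ are $O(1)$ because $|p_z|\lesssim1$ on $\omega_z$. Each node
therefore needs a subnetwork of constant size with bounded weights. Pad these to
the required depth and add their outputs.
\end{proof}

\subsection{Bounding the Generalization Error}\label{sec:gen}

\subsubsection{The Comparison Inequality}

Below, each $\sigma_i$ is a vector of uniform random signs. All signs are
independent of each other and of everything else.

\begin{lemma}[Comparison inequality]\label{lem:key}
Let $T$ be a finite set. Let $(h_i,Y_i)$, $i\le p$, be independent pairs of
bounded random functions $h_i:T\to[-\frac12,\frac12]$ and $Y_i:T\to\R^{q_i}$, with
\[
|h_i(u)-h_i(v)|\le|Y_i(u)-Y_i(v)|_\infty\qquad(u,v\in T).
\]
Put $g_i=\E h_i-h_i$ and $\tilde g_i=24\,\sigma_i\cdot Y_i+2\,\E h_i^2$. Then for
every function $a:T\to\R$,
\begin{equation}\label{eq:key}
\log\E\exp\max_T\Big(a+\sum_ig_i\Big)\ \le\ \E\max_T\Big(a+\sum_i\tilde g_i\Big).
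\end{equation}
\end{lemma}

\begin{proof}
\emph{One term.} Drop the index $i$. After subtracting a constant from $a$, we may
assume $a\le0$ and $a(o)=0$ for some $o\in T$. Let $F=\max(a+g)$, and let $A$ be
the right side of \eqref{eq:key}. We have $g(o)\le F\le1$, and $e^x-3x$ decreases
for $x\le1$. Thus $e^F-3F\le e^{g(o)}-3g(o)\le1-2g(o)+g(o)^2$, and
\[
\E e^F\le1+\E h(o)^2+3\,\E F .
\]
Evaluating the maximum in $A$ at $o$ shows $A\ge2\,\E h(o)^2$. It remains to show
$A\ge6\,\E F$, for then $\E e^F\le1+A\le e^A$.

Let $\delta(u)=|h(u)-h(o)|$ and $D=\max(a+2\delta)$. Since
\[
a+g-g(o)\le a+\delta+\E\delta\le\tfrac12(D+\E D),
\]
we have $\E F\le\E D$. Next, $\E|\sigma\cdot y|\ge|\E\,\sigma_j(\sigma\cdot y)|=|y_j|$
for every vector $y$ and coordinate $j$. So for each $u$, using $a(u)\le a(o)=0$
and averaging only over the signs,
\begin{align*}
\E_\sigma\max(a+24\,\sigma\cdot Y)
&\ge a(u)+24\,\E_\sigma\max\{\sigma\cdot Y(u),\,\sigma\cdot Y(o)\}\\
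&=a(u)+12\,\E_\sigma\big|\sigma\cdot(Y(u)-Y(o))\big|
\ \ge\ 6\big(a(u)+2\delta(u)\big).
\end{align*}
Maximizing over $u$ and taking expectations gives $A\ge6\,\E D\ge6\,\E F$.

\emph{Induction.} Let $\E_1$ average over $(h_1,Y_1,\sigma_1)$ and $\E'$ over the
other variables. Put $H=\max(a+g_1+\tilde g_2+\dots+\tilde g_p)$. Then
\[
\log\E\exp\max\Big(a+\sum_ig_i\Big)\le\log\E_1e^{\E'H}\le\E'\log\E_1e^H
\le\E\max\Big(a+\sum_i\tilde g_i\Big).
\]
The first step is the induction hypothesis with offset $a+g_1$. The last is the
one-term case with offset $a+\tilde g_2+\dots+\tilde g_p$. The middle step is
Jensen's inequality: with $b=\log\E_1e^H$, we have
$\E_1e^{\E'(H-b)}\le\E'\E_1e^{H-b}=1$.
\end{proof}

By monotone convergence, \eqref{eq:key} extends to countable $T$.

\begin{proposition}[Oracle inequality]\label{prop:oracle}
There are constants $\kappa,C_1>0$ such that the following holds for DRM, PINN and
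MDRM. Let $v\in\cF\subset\cA_k(M)$, and take either
\[
\text{\rm(i)}\ \ Y_i(u)=C_0J_i(u-v)\qquad\text{or}\qquad
\text{\rm(ii)}\ \ Y_i(u)=\ell_i(u)-\ell_i(u^*).
\]
Define
\[
\Gamma=\E\sup_{u\in\cF}\Big\{24\sum_i\mu_i\,\sigma_i\cdot Y_i(u)
-\kappa\|u-v\|^2\Big\}.
\]
For $t>0$, with probability at least $1-e^{-t}$, every $u\in\cF$ with
$\cE_n(u)\le\cE_n(v)$ satisfies
\[
\|u-u^*\|^2\le C_1\Big(\|v-u^*\|^2+\Gamma+\frac tn\Big).
\]
\end{proposition}

\begin{proof}
Proposition~\ref{prop:convex} and the triangle inequality give constants
$\kappa,C>0$ with $3\kappa\|u-v\|^2\le\cE(u)-\cE(v)+C\|v-u^*\|^2$. So
$\cE_n(u)\le\cE_n(v)$ implies $\kappa\|u-v\|^2\le Z+C\|v-u^*\|^2$, where
\[
Z=\sup_{u\in\cF}\big\{\cE(u)-\cE(v)-\cE_n(u)+\cE_n(v)-2\kappa\|u-v\|^2\big\}.
\]
Let $h_i(u)=\lambda n\mu_i(\ell_i(u)-\ell_i(v))$. By \eqref{eq:lip} and
$\sum_i\mu_i^2\le2/n$, a small constant $\lambda>0$ ensures
\[
|h_i|\le\tfrac12,\qquad 2\sum_i\E h_i(u)^2\le\lambda n\kappa\|u-v\|^2 .
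\]
Apply Lemma~\ref{lem:key} to the pairs $(h_i,\lambda n\mu_iY_i)$, with
$a(u)=-2\lambda n\kappa\|u-v\|^2$. It gives
$\E e^{\lambda nZ}\le e^{\lambda n\Gamma}$. By Markov's inequality,
$Z\le\Gamma+t/(\lambda n)$ with probability at least $1-e^{-t}$.
\end{proof}

\subsubsection{Linear Spaces and Neural Networks}

\begin{lemma}\label{lem:gamma}
Let $\Gamma$ be defined with choice {\rm(i)}.
\begin{enumerate}
\item[(a)] If $\cF$ lies in a finite-dimensional space $U\subset H^k$ with
orthonormal basis $(e_j)$, then
\[
\Gamma\lesssim\sum_j\sum_i\mu_i^2\,\E|J_ie_j|^2\lesssim\frac{\dim U}{n}.
\]
\item[(b)] If $\cF\subset\Phi(L,W,S,B)$ with $L=O(1)$, $S\ge1$ and
$W,B\le n^{O(1)}$, then $\Gamma\lesssim(S\log n)/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\Lambda(w)=24C_0\sum_i\mu_i\,\sigma_i\cdot J_iw$ and
$G(u)=\Lambda(u-v)-\kappa\|u-v\|^2$, so that $\Gamma=\E\sup_\cF G$.

(a) Completing the square gives $\sup_UG=\frac1{4\kappa}\sum_j\Lambda(e_j)^2$.
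Take expectations, noting that the cross terms vanish, and use \eqref{eq:lip}.

(b) Let $u_\theta$ be the network with parameters $\theta\in[-B,B]^P$, where
$P\le n^{O(1)}$. For $|\alpha|\le2$, the chain rule builds
$\partial_x^\alpha u_\theta(x)$ from the coordinates of $\theta$ and $x$ in $O(1)$
rounds. Each round forms products of two terms, forms sums of $n^{O(1)}$ terms, or
applies $\eta$, $\eta'$ or $\eta''$. These operations preserve the property that
the size and the Lipschitz constant in $\theta$ are $n^{O(1)}$, uniformly in
$x\in\Omega$. Therefore
\[
\|u_\theta-u_{\theta'}\|_{W^{2,\infty}}\le n^{O(1)}|\theta-\theta'|_\infty .
\]
Group the parameter vectors by their support and by the cell of a grid of mesh
$n^{-O(1)}$ that contains them. Keep one member of $\cF$ from each group that has
one. This gives a $1/n$-net $\cF'\subset\cF$ in $W^{2,\infty}$ with
$|\cF'|\le n^{O(S)}$, and $\sup_\cF G\le\max_{\cF'}G+O(1/n)$.

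For fixed $u\in\cF$, the variable $n\Lambda(u-v)$ is a sum of independent centered
terms of size $O(1)$, with total variance $O(n\|u-v\|^2)$. By $e^x\le1+x+x^2$, a
small constant $\beta>0$ gives $\E e^{\beta nG(u)}\le1$. Jensen's inequality now
yields
$\beta n\,\E\max_{\cF'}G\le\log\sum_{u\in\cF'}\E e^{\beta nG(u)}\le\log|\cF'|$.
\end{proof}

\subsection{Final Upper Bound}

We first prove the meta-theorem, for all three methods at once. Let
\[
\cF_\rho=\{u\in\cF:\|u-u^*\|^2\le\rho\},\qquad
\mathcal R(\rho)=\E\sup_{u\in\cF_\rho}\sum_i\mu_i\sigma_i
\big(\ell_i(u)-\ell_i(u^*)\big).
\]
For clean data, $\mathcal R(\rho)$ is at most the local Rademacher complexity used
in \cite{LCLYB}, which for MDRM is the sum of the complexities of the two samples.

\begin{theorem}[Meta-theorem]\label{thm:meta}
Let $\cF\subset\cA_k(M)$. Suppose that $\mathcal R(\rho)\le\phi(\rho)$ and
$\phi(4\rho)\le2\phi(\rho)$ for all $\rho>0$, and that $\phi(r^*)=r^*>0$. For
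$t\ge1$, with probability at least $1-e^{-t}$,
\[
\|\hat u-u^*\|_{H^k}^2\lesssim\inf_{v\in\cF}\big(\cE(v)-\cE(u^*)\big)+r^*+\frac tn .
\]
\end{theorem}

\begin{proof}
Choose $v$ within $1/n$ of the infimum. Fix $C_2\ge1$ with
$C_1(2/C_2+24/\sqrt{C_2})\le\frac14$. Let $\rho_0$ be the least number of the form
$4^lr^*$, $l\ge0$, that is at least $C_2(\|v-u^*\|^2+r^*+t/n)$. Put
$\rho_j=4^j\rho_0$. Then $\phi(\rho_j)\le\sqrt{r^*\rho_j}\le\rho_j/\sqrt{C_2}$.

Apply Proposition~\ref{prop:oracle} to $\cF_{\rho_j}$, with choice (ii) and with
$4^jt$ in place of $t$. Since $\Gamma\le24\phi(\rho_j)$, its bound is at most
$\rho_j/4$. So the event $\rho_{j-1}<\|\hat u-u^*\|^2\le\rho_j$ has probability at
most $e^{-4^jt}$. Summing over $j\ge1$ shows that $\|\hat u-u^*\|^2\le\rho_0$ with
probability at least $1-e^{-t}$. Finally,
$\rho_0\le4C_2(\|v-u^*\|^2+r^*+t/n)$, and Proposition~\ref{prop:convex} applies to
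$v$.
\end{proof}

The dyadic sum only serves to match the fixed-point form of the statement. The
rates follow directly from Proposition~\ref{prop:oracle}.

\begin{theorem}[Rates]\label{thm:rates}
Consider DRM or MDRM $(k=1)$, or PINN $(k=2)$. Let $u^*\in\cU_s$, let $M$ be large
enough in terms of $d,s,R$, and let $m\simeq n^{1/(d+2s-2k)}$. For $t>0$, each of
the following holds with probability at least $1-e^{-t}$.
\begin{enumerate}
\item[(a)] Let $\cF=\Phi(L,W,S,B)\cap\cA_k(M)$, with $L,W,S,B$ as large as
Lemma~\ref{lem:net} requires. Suppose $L=O(1)$, $W,S=O(m^d)$ and $B\le n^{O(1)}$;
in particular, $B$ may be constant. Then
\[
\|\hat u-u^*\|_{H^k}^2\lesssim n^{-\frac{2s-2k}{d+2s-2k}}\log n+\frac tn .
\]
\item[(b)] Let $\cF=\cT_m\cap\cA_k(M)$ with $u^*$ periodic, or let
$\cF=\cS_m\cap\cA_k(M)$. Then
\[
\|\hat u-u^*\|_{H^k}^2\lesssim n^{-\frac{2s-2k}{d+2s-2k}}+\frac tn .
\]
\end{enumerate}
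\end{theorem}

\begin{proof}
Lemma~\ref{lem:fourier} or Lemma~\ref{lem:net} supplies $v\in\cF$ with
$\|v-u^*\|^2\lesssim m^{2k-2s}$. By Lemma~\ref{lem:gamma},
$\Gamma\lesssim(m^d\log n)/n$ in (a) and $\Gamma\lesssim m^d/n$ in (b). Since
$m^{2k-2s}\simeq m^d/n\simeq n^{-(2s-2k)/(d+2s-2k)}$,
Proposition~\ref{prop:oracle} gives both bounds.
\end{proof}

\section{The Modified Deep Ritz Method}\label{sec:mdrm}

In MDRM, the $n$ terms that involve the data see only the values of $u$. The first
bound in Lemma~\ref{lem:gamma}(a) records the resulting gain.

\begin{theorem}[Optimal rate for MDRM]\label{thm:mdrm}
Let $u^*$, $M$ and $\cF$ be as in Theorem~\ref{thm:rates}(b) with $k=1$, but take
$m\simeq n^{1/(d+2s-4)}$ and $N/n\gtrsim n^{2/(d+2s-4)}$. For $t>0$, with
probability at least $1-e^{-t}$, the MDRM estimator satisfies
\[
\|\hat u-u^*\|_{H^1}^2\lesssim\gamma_n+\frac tn .
\]
\end{theorem}

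\begin{proof}
Let $U$ be $\cT_m\cap H^1_0$ or $\cS_m$, so that $\dim U\lesssim m^d$. Choose an
$H^1$-orthonormal basis $(e_j)$ of $U$ that is also orthogonal in $L^2$, with
nonincreasing $L^2$ norms. The span of $e_1,\dots,e_j$ contains an $H^1$-unit
vector $w$ that is $L^2$-orthogonal to the first $j-1$ Dirichlet eigenfunctions.
The $j$th eigenvalue is $\gtrsim j^{2/d}$, so
$\|e_j\|_{L^2}^2\le\|w\|_{L^2}^2\lesssim j^{-2/d}$. Since $N\gtrsim nm^2$,
Lemma~\ref{lem:gamma}(a) gives
\begin{equation}\label{eq:trace}
\Gamma\lesssim\sum_j\Big(\frac1N+\frac{\|e_j\|_{L^2}^2}{n}\Big)
\lesssim\frac{m^{d-2}}n+\frac1n\sum_{j\le\dim U}j^{-2/d}\lesssim\gamma_n .
\end{equation}
The squared approximation error is $O(m^{2-2s})=O(\gamma_n)$, and
Proposition~\ref{prop:oracle} finishes the proof.
\end{proof}

\paragraph{Remark.}
Integrating over $t$ turns these tail bounds into bounds in expectation. So
Theorem~\ref{thm:rates}(b) for PINN and Theorem~\ref{thm:mdrm} match
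Theorem~\ref{thm:lower}, over the same class of solutions and for the same bounded
noise. The discrepancy with \cite{LCLYB} for $d\le2$ comes from the estimate
$\sum_{0<|z|_\infty\le m}|z|^{-2}\lesssim m^{d-2}$ used there, which requires
$d\ge3$.

\section{Conclusion and Discussion}

\paragraph{Conclusion.}
The statistical analysis of all three solvers uses two properties of the loss:
quadratic growth (Proposition~\ref{prop:convex}) and the Lipschitz bound
\eqref{eq:lip}. Lemma~\ref{lem:key} turns these into an oracle inequality with
exponential tails, from which the meta-theorem and all the upper rates follow.

\paragraph{Discussion.}
As in \cite{LCLYB}, we study exact minimizers over bounded classes that satisfy
the boundary condition, and we do not address how to compute them.
Lemma~\ref{lem:key} loses a constant factor in front of the Rademacher term, so it
does not replace Talagrand's inequality where sharp constants matter. We do not
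settle whether MDRM over the full sparse network class attains $\gamma_n$.

\appendix

\section{The Modified Deep Ritz Method in Dimensions One and Two}\label{app}

This appendix is not used in the proofs above. Theorem~\ref{thm:lower} shows that
the correction \eqref{eq:gamma} is necessary for noisy data. Here we show that
MDRM cannot do better even with clean data.

\begin{proposition}
Let $d\le2$. In the Fourier setting of Theorem~\ref{thm:mdrm}, take
$u^*=c\,\varphi_{(1,\dots,1)}$, with $\varphi_z$ as in \eqref{eq:phi} and $c>0$
small. With or without noise, $\|\hat u-u^*\|_{H^1}^2\gtrsim\gamma_n$ holds with
probability bounded away from zero for large $n$.
\end{proposition}

\begin{proof}
For $w\in U=\cT_m\cap H^1_0$ we have $\cE_n(u^*+w)-\cE_n(u^*)=Q(w)+\Xi(w)$, where
$Q\ge0$ is a quadratic form and
\[
\Xi(w)=\frac1N\sum_{i\le N}(\nabla u^*\cdot\nabla w)(X_i')
+\frac1n\sum_{i\le n}\big(\Delta u^*(X_i)-\varepsilon_i\big)w(X_i).
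\]
By Green's formula, $\Xi$ is centered. The sum in \eqref{eq:trace} therefore
bounds its dual norm on $U$: we have $\E\|\Xi\|_*^2\lesssim\gamma_n$.

Let $p=\lceil m^{1/10}\rceil$, so that $p^d\lesssim n^{1/10}$ and
$\log p\simeq\log n$. For $z\in\{1,\dots,p\}^d$ put
$e_z=\varphi_z/\|\varphi_z\|_{H^1}$. The variable $\Xi(e_z)$ is a sum of
independent centered terms whose squared sup norms add up to $O(1/(n|z|^2))$.
Hence $\E\,\Xi(e_z)^4\lesssim(n|z|^2)^{-2}$. Also
$\E\,\Xi(e_z)^2\ge n^{-1}\operatorname{Var}\big((e_z\Delta u^*)(X_1)\big)
\gtrsim(n|z|^2)^{-1}$. So $A=\sum_z\Xi(e_z)^2$ satisfies $\E A\gtrsim\gamma_n$ and
$\E A^2\lesssim\gamma_n^2$. By the Paley--Zygmund inequality
$\mathbb P(A\ge\frac12\E A)\ge(\E A)^2/(4\E A^2)$, we have $A\gtrsim\gamma_n$ with
probability at least a constant $c_0>0$.

The $p^{2d}=o(n)$ entries of $Q$ in the basis $(e_z)$ have variance $O(1/n)$, and
$\E Q(w)\lesssim\|w\|^2$. So with probability tending to one, $Q(w)\le C\|w\|^2$
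on the span of the $e_z$, for a constant $C$. On that event,
$w=-\frac1{2C}\sum_z\Xi(e_z)e_z$ satisfies $Q(w)+\Xi(w)\le-A/(4C)$. Moreover
$\|w\|_{W^{1,\infty}}^2\lesssim p^dA\to0$ in probability, so $u^*+w\in\cF$ with
probability tending to one. Then minimality of $\hat u$ and $Q\ge0$ give
\[
\frac{A}{4C}\le-\Xi(\hat u-u^*)\le\|\Xi\|_*\,\|\hat u-u^*\|_{H^1}.
\]
By Markov's inequality, $\|\Xi\|_*^2\lesssim\gamma_n$ outside an event of
probability $c_0/2$. The claim follows with probability at least $c_0/2-o(1)$.
\end{proof}

\end{document}
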